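# On the price of monotonicity in deconvolution of distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise minimax estimators of a distribution function from data with measurement errors are usually not distribution functions. We ask how much pointwise accuracy is lost if the estimate must be one. Over Sobolev classes of positive smoothness, only an absolute constant factor is lost, whatever the error distribution and without tail conditions. The same holds for every convex shift-invariant class of absolutely continuous distribution functions that are uniformly Hölder of order $\gamma>1/2$. For $\gamma<1/2$ the worst-case loss has exact order $\sqrt{\ln\ln n}$. In the discrete model with $M$ support points it has exact order $\sqrt{\min(n,\ln\ln M)}$. We also give a model in which the distribution function is estimable at the parametric rate at every point, but no monotone estimator is uniformly consistent.

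## 1. Introduction

This paper concerns the estimation of a distribution function, from noisy data, by a distribution function.

We observe
$$Y_j=X_j+\zeta_j,\qquad j=1,\dots,n,$$
where all variables on the right are independent. The errors $\zeta_j$ have a common known distribution. The $X_j$ have a common distribution function $F$ from a known nonempty convex class $\mathcal F$. The error distribution and the class together form a *model*. For an estimator $\tilde F$ and $t\in\mathbb R$ put
$$\operatorname{Risk}_t[\tilde F]=\sup_{F\in\mathcal F}\{\mathrm E|\tilde F(t)-F(t)|^2\}^{1/2},\qquad R_n(t)=\inf_{\tilde F}\operatorname{Risk}_t[\tilde F].$$
We call $\tilde F$ *monotone* if $t\mapsto\tilde F(t)$ is a distribution function for every sample. The *price of monotonicity* is
$$\Pi_n=\inf\{a\ge1:\ \text{some monotone }\tilde F\text{ has }\operatorname{Risk}_t[\tilde F]\le aR_n(t)\text{ for all }t\}.$$

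The risks $R_n(t)$ are well studied. After the work of Fan [10] and of Hall and Lahiri [12], Dattner, Goldenshluger and Juditsky [4] obtained optimal rates over Sobolev classes for ordinary smooth errors, without tail conditions. Supersmooth errors are treated in [5]. Building on [14], the paper [4] also constructs nearly minimax affine estimators in a discrete model with arbitrary noise and an arbitrary convex class. For the general theory of such estimators see [8, 20]. In [4] each point $t$ is a separate problem, and the resulting curve need not be monotone. It then defines no probability distribution, and it may cross a given level many times.

The usual remedies are isotonic regression and rearrangement. They do not increase integrated or uniform errors [3, 24], but they can move error from one point to another. Bounding the pointwise error by the uniform error generally costs a logarithmic factor. An exception is the parametric regime in which a uniform central limit theorem holds [22]. Westling, van der Laan and Carone [24] show that isotonization is asymptotically harmless under an equicontinuity condition, provided the slope of the target is bounded away from zero and infinity. Flat targets behave differently [7]. Coordinatewise guarantees are classical for independent Gaussian observations [17]. To our knowledge, the size of $\Pi_n$ has not been studied.

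Two questions arise. Can one distribution function be rate optimal at all points? Does the answer depend on the error distribution?

Our first contribution concerns the Sobolev classes of [4]. When the smoothness index is positive, we show that $\Pi_n$ is eventually bounded by an absolute constant for *every* error distribution. The error may have any tails, and its characteristic function may vanish or decay at any speed. The proof does not need the order of $R_n(t)$. It applies to convex shift-invariant classes with Hölder exponent $\gamma>1/2$, and this threshold is sharp: below it the worst-case price has exact order $\sqrt{\ln\ln n}$.

Second, we determine the worst-case price in the discrete model of [4], up to absolute constants, for all sample sizes and all large support sizes. It is unbounded even for the class of all distributions on the support. Thus the constant-factor guarantee of [4] cannot in general be met at all points by one distribution function.

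Section 2 treats Sobolev and other shift-invariant classes, and Section 3 the discrete model. Section 4 gives a fixed model in which monotonicity rules out uniform consistency. Proofs are in Section 5. The letters $C,c$ denote positive absolute constants whose values may change.

## 2. Estimation over Sobolev and other shift-invariant classes

### 2.1. Notation

We use the following assumptions.

**(A1)** The class $\mathcal F$ is convex, is invariant under shifts, and consists of absolutely continuous distributions.

**(A2)** There are $\gamma\in(0,1]$ and $H>0$ such that $|F(t)-F(s)|\le H|t-s|^\gamma$ for all $F\in\mathcal F$ and all $s,t$.

**(A3)** There is $F_*\in\mathcal F$ with $\mathrm P_{F_*}\{|Y_1|\le1\}\ge1/2$.

Assumption (A3) only fixes the unit of measurement. It holds in any model after rescaling, which changes $H$ but not $\gamma$ or $\Pi_n$. Under (A1), $R_n(t)$ does not depend on $t$, and we write $R_n$.

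For $\alpha>-1/2$, the Sobolev class $\mathcal F_\alpha(L)$ consists of the distributions with a density $f$ such that
$$\frac1{2\pi}\int|\hat f(\omega)|^2(1+\omega^2)^\alpha\,d\omega\le L^2 .$$
It satisfies (A1). For $|\alpha|<1/2$, the Cauchy–Schwarz inequality in the Fourier domain gives (A2) with $\gamma=\alpha+1/2$. For $\alpha\ge1/2$ the class is contained in $\mathcal F_{1/4}(L)$, so one may take $\gamma=3/4$.

### 2.2. Bounds on the price of monotonicity

**Theorem 2.1.** *Let (A1)–(A3) hold, and let the error distribution be arbitrary.*

*(i) For all $n$ larger than an absolute constant, there is a monotone estimator with*
$$\sup_t\operatorname{Risk}_t[\tilde F]\le C\Big[R_n+H\Big(\frac{\ln^4n}{n}\Big)^{\gamma}\Big].\tag{2.1}$$

*(ii) For $n\ge n_0(\gamma,H)$,*
$$\Pi_n\le\begin{cases}C,&\gamma>1/2,\\ C\sqrt{\ln\ln n},&\gamma\le1/2.\end{cases}$$

**Corollary 2.1.** *For every error distribution, every $\alpha>0$ and every $L>0$, the class $\mathcal F_\alpha(L)$ has $\Pi_n\le C$ for all large $n$.*

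The bounds in (ii) are uniform over models. In this uniform sense they cannot be improved for any $\gamma\ne1/2$.

**Theorem 2.2.** *Let $0<\gamma<1/2$. For every $n\ge n_0(\gamma)$ there is a model satisfying (A1)–(A3) with $H=2$, whose error has a density, such that*
$$\Pi_n\ge c\sqrt{\ln\ln n}.$$

**Remarks.**

(1) The estimator in (2.1) is an average of weighted isotonic regressions of one affine estimator. The Hardy–Littlewood inequality controls each isotonic regression on average over $t$. A separation argument then gives a mixture of weights that works at every $t$. This mixture depends on the law of the stochastic error, which we learn by the bootstrap. Shift invariance and (A2) ensure that no single observation has much influence, so the bootstrap is accurate enough.

(2) The rates of [4, Theorem 2.1] are attained by monotone estimators throughout its regular zone $\alpha+\beta>1/2$, where $\beta$ is the decay exponent of the error characteristic function. For $\alpha>0$ this follows from Corollary 2.1. For $\alpha\le0$ the rate is $n^{-\gamma/(2\alpha+2\beta)}$ with $\gamma=\alpha+1/2$, and it dominates the last term of (2.1).

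(3) Let $\tilde F$ be monotone with $\sup_t\operatorname{Risk}_t[\tilde F]\le\rho$, and put $\tilde q=\min\{t:\tilde F(t)\ge p\}$ for $p\in(0,1)$. Chebyshev's inequality at points where $F=p\pm\delta$ gives
$$\mathrm P\{|F(\tilde q)-p|>\delta\}\le2\rho^2/\delta^2 .$$
So in Corollary 2.1 every quantile is estimable with accuracy $O(R_n)$ on the probability scale. Unlike bounds on the original scale [6], this needs no lower bound on the density.

(4) The model in Theorem 2.2 depends on $n$, and its class is not a Sobolev ball. For $\gamma=1/2$, and for $\mathcal F_\alpha(L)$ with $\alpha\le0$ and arbitrary errors, we do not know whether the factor $\sqrt{\ln\ln n}$ can be removed. We do not consider adaptation to an unknown class.

## 3. Monotone estimation in the discrete deconvolution model

As in Problem D of [4], let $\mathcal X$ be a convex set of probability vectors $x=(x_0,\dots,x_{M-1})$. The observations are i.i.d. on $\{1,\dots,m\}$ with law $Ax$, where $A$ is a known matrix. The target is $F(t)=\sum_{i\le t}x_i$. The quantities $R_n(t)$ and $\Pi_n$ are defined as before. Now $R_n(t)$ may vary greatly with $t$.

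**Theorem 3.1.** *Let $n\ge1$ and $M\ge16$. For all $A$ and $\mathcal X$,*
$$\Pi_n\le C\sqrt{\min(n,\ln\ln M)} .$$
*If some $x^0\in\mathcal X$ satisfies $n[Ax^0]_j\ge\ln^4(3M)$ for all $j$, then $\Pi_n\le C$.*

The second condition concerns one admissible signal, which need not be the true one. For a fixed model it holds for large $n$, after deleting the bins that are impossible under all signals. Without this condition the first bound is sharp, already for additive errors and the full simplex.

**Theorem 3.2.** *Let $n\ge1$ and $M\ge16$, and let $\mathcal F$ consist of all distributions on $\{0,\dots,M-1\}$. There is a finitely supported integer-valued error for which*
$$\sup_tR_n(t)\le\frac{C}{\sqrt{\min(n,\ln\ln M)}},$$
*while every monotone estimator has $\sup_t\operatorname{Risk}_t[\tilde F]\ge1/7$.*

## 4. An example

The following model shows the mechanism behind both lower bounds. Let $\mathcal F$ consist of all distributions on the Cantor set
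$$\mathcal C=\Big\{\sum_{i\ge1}b_i5^{-i}:\ b_i\in\{0,1\}\Big\}.$$
Let $\zeta=\sum_{i\ge1}z_i5^{-i}$, where the $z_i$ are independent and uniform on $\{0,1,3\}$.

**Proposition 4.1.** *In this model, for every $n$, one has $\sup_tR_n(t)\le3/\sqrt n$, while every monotone estimator has $\sup_t\operatorname{Risk}_t[\tilde F]\ge1/3$.*

Adding $\zeta$ produces no carries. The digits $0$ and $3$ of $Y$ reveal that $b_i=0$, and the digits $2$ and $4$ reveal that $b_i=1$. The digit $1$ has probability $1/3$ in either case, and it hides $b_i$. Despite the hidden digits, $X$ can be compared with any given threshold. But when $F$ is a point mass, a good monotone estimator must locate the jump exactly.

This is the erasure channel of lossy population recovery [9, 19]. Our unbiased estimators adapt the estimator of [9] for the probability of a single string.

## 5. Proofs

Section 5.1 supplies affine estimators, and Section 5.2 gives two ways to make them monotone. The upper bounds follow in Section 5.3 and the lower bounds in Sections 5.4–5.6.

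We write $P_F$ for the law of one observation, $P_F\varphi$ for the mean of $\varphi$, and $\|\xi\|_2=(\mathrm E\xi^2)^{1/2}$. We use two standard inequalities.

First, suppose each of $\xi_1,\dots,\xi_d$ has variance at most $v^2$ and is a sum of independent centered terms bounded by $b$. Bernstein's inequality and [23, Lemma 2.2.10] give
$$\big\|\max_a|\xi_a|\big\|_2\le C\big[v\sqrt{\ln(2d)}+b\ln(2d)\big].\tag{5.1}$$
Second, let $S$ be a sum of independent centered random vectors whose norms $|\cdot|$ are at most $b$. The Hoffmann-Jørgensen inequality [16, Theorem 6.20] gives
$$\big\||S|\big\|_2\le C(\mathrm E|S|+b).\tag{5.2}$$

### 5.1. Affine estimators

The next lemma is a version of results of Juditsky and Nemirovski [14] and of Polyanskiy and Wu [20, Theorem 1]. We give the proof because our classes need not be compact.

**Lemma 5.1.** *Suppose the laws $P_F$ have densities $p_F$ with respect to a $\sigma$-finite measure. Fix $t$ and put $R=R_n(t)$. Then $|F(t)-G(t)|\le9\sqrt n\,R$ for all $F,G\in\mathcal F$. Moreover, there are a number $a$ and a bounded function $\varphi$ such that*
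$$|a+P_F\varphi-F(t)|\le3R,\qquad P_F\varphi^2\le18nR^2\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Put $\Delta=\int(p_F-p_G)^2/(p_F+p_G)\le2$ and
$$F_s=\tfrac12(F+G)+\tfrac s2(F-G).$$
Then $\chi^2(P_{F_s}\|P_{F_0})=s^2\Delta/2$. For $s=\min\{1,(n\Delta)^{-1/2}\}$, the divergence between the $n$-fold products is at most $e^{1/2}-1<1$.

If an estimator has risk $R'$, its means under $F_s$ and $F_0$ therefore differ by at most $R'$, by Cauchy–Schwarz. Each of its two biases is also at most $R'$. Hence $s|F(t)-G(t)|/2\le3R'$, and
$$|F(t)-G(t)|\le6R\max\{1,\sqrt{n\Delta}\}\le6R+\tfrac32nR\Delta.\tag{5.3}$$
This proves the first claim. If $R=0$, take $\varphi=0$.

If $R>0$, consider on the weak\*-compact ball $\|\varphi\|_\infty\le3nR$ the function
$$\Psi(\varphi;F,G)=F(t)-G(t)-P_F\varphi+P_G\varphi+\frac{P_F\varphi^2+P_G\varphi^2}{6nR}.$$
It is convex and weak\* lower semicontinuous in $\varphi$, and affine in $(F,G)$. By Ky Fan's theorem [11], $\min_\varphi\sup_{F,G}\Psi=\sup_{F,G}\min_\varphi\Psi$. The choice $\varphi=3nR(p_F-p_G)/(p_F+p_G)$ and (5.3) bound the right side by $6R$.

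So one function $\varphi$ satisfies $\Psi\le6R$ for all $F,G$. Taking $F=G$ gives $P_F\varphi^2\le18nR^2$. Dropping the quadratic term shows that $F(t)-P_F\varphi$ ranges over an interval of length at most $6R$. Let $a$ be its midpoint. ∎

### 5.2. Two monotonization procedures

Fix $t_1<\dots<t_N$, and put $\mu_u=F(t_u)$ and $\ell=\ln(3N)$. Suppose we know an integer $k\ge1$, numbers $a_u$ and $r_u>0$, and functions $\varphi_u$ such that, for all $F\in\mathcal F$ and all $u$,
$$|a_u+P_F\varphi_u-\mu_u|\le r_u,\qquad P_F\varphi_u^2\le kr_u^2.\tag{5.4}$$

**Proposition 5.1.** *Assume (5.4) and $\sup|\varphi_u|\le kr_u/\ell^2$ for all $u$. There is an estimator $0\le\tilde\mu_1\le\dots\le\tilde\mu_N\le1$, based on $2k$ observations, with $\|\tilde\mu_u-\mu_u\|_2\le Cr_u$ for all $u$ and $F$.*

**Proposition 5.2.** *Assume only (5.4). There is an estimator $0\le\tilde\mu_1\le\dots\le\tilde\mu_N\le1$, based on $k$ observations, with $\|\tilde\mu_u-\mu_u\|_2\le C\sqrt{\ln(3\ell)}\,r_u$ for all $u$ and $F$.*

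#### 5.2.1. Choice of weights

For $w\in(0,\infty)^N$ and $x\in\mathbb R^N$, let $\bar x^w_{ij}$ be the $w$-weighted mean of $x_i,\dots,x_j$. Define
$$I^w_u(x)=\max_{i\le u}\min_{j\ge u}\bar x^w_{ij},\qquad \mathcal M_u^w(x)=\max\Big\{\max_{i\le u}|\bar x^w_{iu}|,\ \max_{j\ge u}|\bar x^w_{uj}|\Big\}.$$
The vector $I^w(x)$ is the weighted isotonic regression [21], and it is nondecreasing. Since $\mu$ is nondecreasing, taking $j=u$ for an upper bound and $i=u$ for a lower bound gives the familiar inequality
$$|I^w_u(x)-\mu_u|\le\mathcal M^w_u(x-\mu).\tag{5.5}$$
We also have
$$\sum_uw_u\mathcal M^w_u(x)^2\le8\sum_uw_ux_u^2.\tag{5.6}$$
Indeed, consider the step function equal to $|x_u|$ on consecutive cells of lengths $w_u$. On the $u$th cell, the larger of its two one-sided maximal functions is at least $\mathcal M_u^w(x)$. Each one-sided maximal operator has norm at most $2$ on $L_2(\mathbb R)$ [13].

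**Lemma 5.2.** *Let $Z$ be a random vector with $\mathrm EZ_u^2\le r_u^2$ for all $u$. There is a finitely supported probability measure $\nu$ on $(0,\infty)^N$ such that*
$$\int\big[\mathrm E\,\mathcal M_u^w(Z)^2+\mathcal M_u^w(r)^2\big]\,\nu(dw)<17r_u^2\qquad\text{for every }u.$$

*Proof.* Let $v_u(w)\ge0$ be the integrand divided by $r_u^2$. Suppose the claim fails. Then the convex hull of the vectors $v(w)$ misses the open set $\{v:\max_uv_u<17\}$. Separation gives a probability vector $q$ with $\sum_uq_uv_u(w)\ge17$ for all $w$.

Take $w_u=(q_u+\varepsilon)/r_u^2$ with $\varepsilon>0$. By (5.6),
$$\sum_uq_uv_u(w)\le\sum_u(q_u+\varepsilon)v_u(w)\le16(1+N\varepsilon).$$
For small $\varepsilon$ this is a contradiction. ∎

#### 5.2.2. A comparison inequality

We use Lindeberg's method with a smoothed maximum, as in [1, 2].

**Lemma 5.3.** *Let $\ell\ge1$ and $d\le e^\ell$. Let $(V_i)_{i\le k}$ and $(V_i^*)_{i\le k}$ be two i.i.d. sequences of centered vectors in $[-\ell^{-2},\ell^{-2}]^d$. Suppose that, for all coordinates $a,b$,*
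$$k\,\mathrm EV_{1a}^2\le1,\qquad k\,|\mathrm EV_{1a}V_{1b}-\mathrm EV^*_{1a}V^*_{1b}|\le\eta .$$
*Then*
$$\mathrm E\max_a\sum_iV_{ia}\le\mathrm E\max_a\sum_iV^*_{ia}+7+4\ell\eta .$$

*Proof.* Let $f(x)=\ell^{-1}\ln\sum_ae^{\ell x_a}$, so that $\max_ax_a\le f(x)\le\max_ax_a+1$. The gradient $p(x)$ of $f$ is a probability vector. The Hessian is $\ell(\operatorname{diag}p-pp^T)$, and the absolute values of its entries sum to at most $2\ell$.

Let $|y|_\infty\le\ell^{-2}$ and $s\in[0,1]$. The third derivative of $s\mapsto f(x+sy)$ is $\ell^2$ times the third central moment of $(y_a)$ under $p(x+sy)$. Its absolute value is at most
$$2\sum_ap_a(x+sy)y_a^2\le2e^2\sum_ap_a(x)y_a^2 .$$
So the second-order Taylor expansion of $f(x+y)$ has remainder at most $3\sum_ap_a(x)y_a^2$.

Take the two sequences independent, and replace $V_i$ by $V_i^*$ one index at a time, expanding around the sum of the other terms. The linear terms have mean zero. Each replacement therefore changes the expectation of $f$ by at most $[\ell\eta+3(2+\eta)]/k$. Summing over $i$ proves the lemma. ∎

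#### 5.2.3. Proof of Proposition 5.1

Let $P'$ be the empirical measure of a pilot sample of size $k$, and let $Y_1,\dots,Y_k$ be the other observations. Let $Y_i^*$ be independent draws from $P'$, and let $\epsilon_i$ be independent random signs. Put
$$T_u=a_u+\frac1k\sum_i\varphi_u(Y_i),\qquad Z_u=\frac1k\sum_i\epsilon_i\varphi_u(Y_i),\qquad Z^*_u=\frac1k\sum_i\epsilon_i\varphi_u(Y^*_i),$$
and
$$\eta=\max_{u,v}\frac{|(P'-P_F)(\varphi_u\varphi_v)|}{kr_ur_v}.$$
Each quantity in this maximum is the absolute value of a sum of independent centered terms bounded by $2\ell^{-4}$. The total variance is at most $\ell^{-4}$. By (5.1),
$$\|\eta\|_2\le C/\ell.\tag{5.7}$$

Now condition on the pilot sample. The law of $Z^*$ is known to the statistician, and so is
$$s^2=\max\{1,\max_u\mathrm E(Z_u^*)^2/r_u^2\}\le1+\eta .$$
Let $\nu$ be given by Lemma 5.2 for $Z^*/s$. By continuity, its atoms and masses can be taken rational. Choosing the first such $\nu$ in a fixed enumeration makes it measurable. Define
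$$\tilde\mu=\int I^w(T)\,\nu(dw).$$
This vector is nondecreasing. Clipping it to $[0,1]$ can only reduce the errors.

Fix $w$ and $u$, and put $\rho=\mathcal M^w_u(r)$. Then $\mathcal M_u^w(x)/\rho$ is a maximum of $2N$ linear forms in $(x_v/r_v)_v$. In each form the absolute values of the coefficients sum to at most one. Applying these forms to the summands of $Z$ and $Z^*$ gives vectors that satisfy the hypotheses of Lemma 5.3. Hence
$$\mathrm E\,\mathcal M^w_u(Z)\le\mathrm E\,\mathcal M^w_u(Z^*)+\rho(7+4\ell\eta).$$

By (5.4), $\mathcal M^w_u(\mathrm ET-\mu)\le\rho$. Symmetrization and (5.2) now give
$$\|\mathcal M^w_u(T-\mu)\|_2\le\rho+2\|\mathcal M^w_u(Z)\|_2\le C\big[\mathrm E\,\mathcal M^w_u(Z^*)+(1+\ell\eta)\mathcal M^w_u(r)\big].$$
Integrate with respect to $\nu$, using (5.5), Minkowski's inequality and Lemma 5.2. The conditional $L_2$ error of $\tilde\mu_u$ is at most $C(1+\ell\eta)r_u$. Inequality (5.7) removes the conditioning. ∎

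#### 5.2.4. Proof of Proposition 5.2

We use a union bound along a bisection path, a device familiar from noisy binary search [15]. The most accurate estimates are used first.

Put $\lambda=\sqrt{\ln(3\ell)}$, and let $T_u$ be $a_u$ plus the sample mean of $\varphi_u\mathbf 1\{|\varphi_u|\le kr_u/\lambda\}$. By (5.4), its bias is at most $(1+\lambda)r_u$ and its variance is at most $r_u^2$. Its centered summands are bounded by $2r_u/\lambda$.

Call $\lceil\log_2r_u\rceil$ the *level* of $u$. Start with the index interval $\{1,\dots,N\}$ and the range $[0,1]$. Given a nonempty index interval and a range $[b_-,b_+]$, choose as pivot $u$ a median of the indices of lowest level in that interval. Let $\tilde\mu_u$ be the projection of $T_u$ onto $[b_-,b_+]$. Continue to the left of $u$ with range $[b_-,\tilde\mu_u]$, and to the right with range $[\tilde\mu_u,b_+]$. The resulting vector is nondecreasing.

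Let $\mathcal A_u$ be the set of pivots on the path to $u$, including $u$. This set is not random. We have $\tilde\mu_u\le\max(T_u,b_-)$, where $b_-$ is either $0$ or $\tilde\mu_v$ for an earlier pivot $v<u$ on the path. In the latter case $\mu_v\le\mu_u$. Together with the symmetric lower bound, induction gives
$$|\tilde\mu_u-\mu_u|\le\max_{v\in\mathcal A_u}|T_v-\mu_v|.$$

Levels do not decrease along a path, and each pivot at least halves the number of remaining indices of its level. So $\mathcal A_u$ contains at most $1+\log_2N\le3\ell/2$ indices of each level. By (5.1) and the bias bound, the maximum over those of level $j$ has $L_2$ norm at most $C\lambda2^j$. Summing over $j\le\lceil\log_2r_u\rceil$ completes the proof. ∎

### 5.3. Proofs of Theorems 2.1 and 3.1

*Proof of Theorem 2.1.* By shift invariance, $F(0)$ takes values arbitrarily close to $0$ and to $1$. Lemma 5.1 therefore gives
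$$R_n\ge1/(9\sqrt n).\tag{5.8}$$
Let $n\ge3$, $k=\lfloor n/3\rfloor\ge n/5$ and $h\in(0,1]$.

*Step 1: a finite grid.* By (A3) there is $x_0$ with $\mathrm P\{|x_0+\zeta|\le1\}\ge1/2$. Let $t_1<\dots<t_N$ be the multiples of $h$ that lie within distance $2$ of one of $Y_1+x_0,\dots,Y_k+x_0$. Then $N\le2n/h$.

Let $J$ be a component of the complement of the grid. If its length is $h$, its $F$-mass is at most $Hh^\gamma$. Otherwise $J+[-1,1]$ contains none of these $k$ points, so
$$\mathrm P\{X\in J\}\le2\,\mathrm P\{Y+x_0\in J+[-1,1]\}\le4D_k.$$
Here $(X,Y)$ is a fresh pair and $D_k$ is the Kolmogorov statistic of $Y_1,\dots,Y_k$. The inequality $\mathrm P\{D_k>x\}\le2e^{-2kx^2}$ of [18] and (5.8) give $\|D_k\|_2\le k^{-1/2}\le CR_n$.

Given nondecreasing estimates $\tilde\mu_u\in[0,1]$, put $t_{N+1}=t_N+1$. Let $\tilde F$ equal $0$ to the left of $t_1$, $\tilde\mu_u$ on $[t_u,t_{u+1})$, and $1$ from $t_{N+1}$ on. Suppose that, conditionally on the first $k$ observations, every $\tilde\mu_u$ has $L_2$ error at most $\rho$. Then
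$$\sup_t\operatorname{Risk}_t[\tilde F]\le\rho+Hh^\gamma+CR_n.\tag{5.9}$$

*Step 2: a kernel with small values.* Take $a$ and $\varphi$ from Lemma 5.1 at $t=0$. By shift invariance, for all $F\in\mathcal F$ and $t\in\mathbb R$,
$$|a+\mathrm E_F\varphi(Y-t)-F(t)|\le3R_n,\qquad\mathrm E_F\varphi^2(Y-t)\le18nR_n^2.$$
Put $\varphi_u(y)=h^{-1}\int_0^h\varphi(y-t_u-s)\,ds$. By (A2) and Jensen's inequality, (5.4) holds with $a_u=a$ and $r_u=10R_n+Hh^\gamma$.

Let $I$ be any interval of length $h$. Integrate the inequality $\mathrm E_{F_*}\varphi^2(Y+s)\le18nR_n^2$ over $s\in I+[-1,1]$. When $|Y|\le1$, the points $Y+s$ cover $I$. Thus (A3) gives $\frac12\int_I\varphi^2\le54nR_n^2$, and by Cauchy–Schwarz
$$\sup\varphi_u^2\le108nR_n^2/h.\tag{5.10}$$

*Step 3: choice of $h$.* Take $h=3^7(\ln^4n)/n$, with $n$ so large that $h\le1$. Then $N\le n^2$ and $\ell\le3\ln n$. By (5.10),
$$\sup\varphi_u^2\le4n^2R_n^2/\ell^4\le(kr_u/\ell^2)^2 .$$
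Apply Proposition 5.1 to $2k$ further observations. Together with (5.9), this proves (i). For $\gamma>1/2$, part (ii) follows from (i) and (5.8).

For $\gamma\le1/2$, take $h=n^{-1/\gamma}$ and use Proposition 5.2 instead. For $n\ge n_0(\gamma,H)$ we have $Hh^\gamma\le R_n$ and $\ln(3\ell)\le2\ln\ln n$. Then (5.9) gives the remaining bound. ∎

*Proof of Theorem 3.1.* By Lemma 5.1, a fixed member of the class, used as an estimator, shows that $\Pi_n\le9\sqrt n$.

The same lemma shows that $F(t)$ is known wherever $R_n(t)=0$. This includes $t=-1$ and $t=M-1$. At the remaining integers $t_u$, apply Lemma 5.1 and Proposition 5.2 with $k=n$ and $r_u=5R_n(t_u)$. Clip each estimate between the nearest known values on its left and right, and use the known values where they are available. This does not increase any error and yields a distribution function. Hence $\Pi_n\le C\sqrt{\ln\ln M}$.

Under the additional condition we have $n\ge2$, and the kernels of Lemma 5.1 satisfy
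$$\varphi_u(j)^2\le\frac{18nR_n(t_u)^2}{[Ax^0]_j}\le\frac{18n^2R_n(t_u)^2}{\ln^4(3M)}.$$
So Proposition 5.1 applies with $k=\lfloor n/2\rfloor\ge n/3$ and $r_u=13R_n(t_u)$. The same clipping gives $\Pi_n\le C$. ∎

### 5.4. An error that hides digits, and the proof of Theorem 3.2

We need a variant of the error of Section 4 that can be inverted on the whole line. Let $K$ be a uniformly random subset of $\{0,\dots,D-1\}$. Let $e_i$ be fair bits, independent of each other and of $K$, and put
$$z=\sum_{i\in K}e_i3^i .$$

**Lemma 5.4.** *There are functions $\chi_K:\mathbb R\to[-1,2]$ such that $\chi_K(y)=\mathbf 1\{y\le0\}$ for $|y|\ge3^D$, and*
$$\mathrm E\,\chi_K(x+z)=\mathbf 1\{x\le0\}\qquad\text{for all }x\in\mathbb R.$$

*Proof.* For $|a|\le3$ define $u_a$ on $\mathbb Z$ by $u_a(0)=a$ and $u_a(x)=\operatorname{sign}x$ for $x\ne0$. By induction on $D$ we construct functions $u_{a,K}:\mathbb Z\to[-3,3]$ such that
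$$\mathrm E\,u_{a,K}(x+z)=u_a(x)\ \text{ on }\mathbb Z,\qquad u_{a,K}(y)=\operatorname{sign}y\ \text{ for }|y|>(3^D-1)/2 .$$
For $D=0$ take $u_a$ itself.

For $D\ge1$ write $z=z_0+3z'$, where $z_0=e_0\mathbf 1\{0\in K\}$. Let $K'=\{i-1:i\in K,\ i\ge1\}$. The pair $(K',z')$ has the same form with $D-1$ digits. Define $v(y)=\operatorname{sign}y$ for $|y|\ge2$, and
$$\big(v(-1),v(0),v(1)\big)=\begin{cases}(-1,\ a,\ a),&0\in K,\\[2pt] \big(\frac{-3-a}2,\ a,\ \frac{3-a}2\big),&0\notin K.\end{cases}$$
Then $|v|\le3$ and $\mathrm E\,v(x+z_0)=u_a(x)$. Indeed, at $x=\pm1$ the mean is
$$\frac12\cdot\frac{a\pm1}2+\frac12\cdot\frac{\pm3-a}2=\pm1,$$
and the other cases are immediate.

For $y'\in\mathbb Z$ and $b\in\{-1,0,1\}$ set
$$u_{a,K}(3y'+b)=u_{v(b),K'}(y').$$
Condition on $z_0$ and on whether $0\in K$, and write $x+z_0=3x'+b$. By induction, the conditional mean of $u_{a,K}(x+z)$ is $u_{v(b)}(x')=v(x+z_0)$. This gives the required mean. The bound and the values for large $|y|$ also follow from the induction hypothesis.

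Finally, take $\chi_K(y)=[1-u_{-1,K}(\lceil y\rceil)]/2$. ∎

Let $\Theta=\{\sum_{i<D}b_i3^i:b_i\in\{0,1\}\}$.

**Lemma 5.5.** *Let $0<\kappa\le\min(n,\frac14\log_4D)$ and $h,\delta>0$. Suppose that for each $\theta\in\Theta$ there is $F_\theta\in\mathcal F$ with*
$$F_\theta(h\theta-h)=0,\qquad F_\theta(h\theta)=\delta,\qquad P_{F_\theta}=\frac\kappa n\Lambda_\theta+\Big(1-\frac\kappa n\Big)Q_\theta .$$
*Suppose also that $\Lambda_\theta$ is obtained from the law of $(K,\theta+z)$ by a Markov kernel not depending on $\theta$, and that the probability measures $Q_\theta$ satisfy*
$$(1-\kappa/n)\operatorname{TV}(Q_\theta,Q_0)\le1/(16n).$$
*Then every monotone estimator has $\sup_t\operatorname{Risk}_t[\tilde F]\ge\delta/7$.*

*Proof.* Give $\theta$ the uniform prior. Replacing $Q_\theta$ by $Q_0$ changes probabilities for the whole sample by at most $1/16$. After this replacement, the data can be simulated from $j$ independent copies of $(K,\theta+z)$, where $j$ is binomial with mean $\kappa$ and independent of $\theta$. With probability at least $3/4$ we have $j\le4\kappa$, and then $4^j\le D$.

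The addition $\theta+z$ has no carries in base $3$. Call digit $i$ *hidden* in a copy if $i\in K$ and the $i$th digit of $\theta+z$ equals $1$. This has probability $1/4$ for either value of $b_i$, independently over digits and copies. If $4^j\le D$, some digit is hidden in all copies with probability
$$1-(1-4^{-j})^D\ge1-e^{-1}.$$
Flipping that digit of $\theta$ does not change the likelihood, so no value has posterior probability above $1/2$. Thus, in the original experiment, every guess of $\theta$ is wrong with probability at least
$$\tfrac34(1-e^{-1})\tfrac12-\tfrac1{16}>\tfrac16 .$$

If $\tilde F$ is monotone, the inequalities $\tilde F(h\theta-h)<\delta/2\le\tilde F(h\theta)$ hold for at most one $\theta\in\Theta$. They therefore fail at the true $\theta$ with probability at least $1/6$. When they fail, the error at one of these two points is at least $\delta/2$. Hence $2\sup_t\operatorname{Risk}_t[\tilde F]^2\ge\delta^2/24$. ∎

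*Proof of Theorem 3.2.* Put $D=\lfloor\log_3M\rfloor$ and
$$\kappa=\min(n,\tfrac14\log_4D)\ge c\min(n,\ln\ln M).$$
Number the subsets $K$ by $\iota(K)\in\{1,\dots,2^D\}$. With probability $\kappa/n$ let $\zeta=z-2M\iota(K)$. Otherwise let $\zeta$ be uniform on $\{0,\dots,16nM-1\}$.

Since $0\le X+z<2M$, the first case occurs exactly when $Y<0$, and then $Y$ determines $K$ and $X+z$. By Lemma 5.4, the statistic
$$\kappa^{-1}\sum_{j:\,Y_j<0}\chi_{K_j}(X_j+z_j-t)$$
is unbiased for $F(t)$ and has variance at most $4/\kappa$. For the lower bound, apply Lemma 5.5 to the point masses at $\theta\in\Theta$, with $h=\delta=1$. ∎

### 5.5. Proof of Theorem 2.2

We place the preceding construction at a very fine scale. Shift invariance now prevents us from reading $K$ off the observation with certainty, so the components of the error interfere. An additional component keeps this interference small.

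*Step 1: the model.* Since $\gamma<1/2$, we can fix $\varrho\in(0,1/2)$ with $\varrho>2\gamma(1-\varrho)$. Put
$$D=\lfloor\sqrt{\ln n}\rfloor,\qquad B=3^D,\qquad\kappa=\tfrac14\log_4D,\qquad\delta=n^{-\varrho},$$
$$p=\frac{\kappa}{n\delta},\qquad q=Bp,\qquad\sigma=p^2,\qquad\tau=\frac{\sigma}{B^2},\qquad h=\frac{\tau}{B^3}.$$
Here $B=n^{o(1)}$, $h=n^{-2(1-\varrho)+o(1)}$ and $\delta/p=n^{1-2\varrho+o(1)}$. So for large $n$,
$$\delta\le h^\gamma,\qquad Bq\le\delta,\qquad\ln(1/\sigma)\le\delta/p.\tag{5.11}$$

Let $\mathcal F$ consist of the laws
$$(1-\delta)\,\nu_1*\mathrm{Unif}[0,1]+\delta\,\nu_2*\mathrm{Unif}[0,h],$$
where $\nu_1,\nu_2$ are arbitrary probability measures. This class satisfies (A1). An interval of length $s$ has mass at most $\min(s,1)+\delta\min(s/h,1)\le2s^\gamma$, which gives (A2).

Let $S\ge p^{-2}$ be a multiple of $2^D$. Let $K(1),\dots,K(S)$ list each subset of $\{0,\dots,D-1\}$ equally often. Write $U$ for a uniform variable on $[0,1]$, and $\Gamma$ for a variable with density $g(x)=e^{-x}/\sqrt{\pi x}$ on $(0,\infty)$. The error is the following mixture:

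- With probability $1-p-q$, it equals $\Gamma$.
- For each $j\le S$, with probability $p/S$, it equals $3^j+hz$, where $z$ is drawn given $K=K(j)$.
- For each $S<j\le2S$, with probability $q/S$, it equals $3^j+\tau U$.

In the last two cases we call $j$ the *label*. Take $\nu_1$ to be the point mass at $-1$. Since $\mathrm P\{\Gamma\le1\}>0.8$, we get $\mathrm P\{|Y|\le1\}>3/4$ for large $n$. So (A3) holds.

*Step 2: an estimator of $F(0)$.* Let $G_s(x)=\mathrm P\{x+sU\le0\}$ for $s\ge0$. Then $F(0)=\int G_0\,dF$. We use the three kinds of error for the three terms in
$$G_0=G_\sigma+(G_0-G_\tau)+(G_\tau-G_\sigma).$$

Put $g_1(x)=g(x)+\int_0^xg$ for $x>0$, and $g_1(x)=0$ otherwise. Since $(g*g)(x)=e^{-x}$ for $x>0$, we have $g*g_1=\mathbf 1_{(0,\infty)}$. Hence the function $\varphi(y)=\mathrm E\,g_1(-y-\sigma U)$ satisfies
$$\mathrm E\,\varphi(x+\Gamma)=G_\sigma(x),\qquad0\le\varphi(y)\le1+C(|y|+\sigma)^{-1/2}.\tag{5.12}$$
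Next define
$$\psi_j(y)=\begin{cases}\chi_{K(j)}(y/h)-G_\tau(y),&j\le S,\\[2pt] G_0(y)-B^{-2}\sum_{i=0}^{B^2-1}G_0(y+i\tau),&S<j\le2S.\end{cases}$$
These functions are bounded by $2$. They vanish outside $[-\tau,\tau]$ for $j\le S$, and outside $[-\sigma,\sigma]$ for $j>S$. Put
$$\psi(y)=\frac1p\sum_{j\le S}\psi_j(y-3^j)+\frac1q\sum_{j>S}\psi_j(y-3^j).$$
The terms have disjoint supports, so $|\psi|\le2/p$. We estimate $F(0)$ by the sample mean of $\varphi+\psi$.

*Step 3: its risk.* We split the moments into five contributions.

(a) *The function $\varphi$, with Gamma error.* The contribution to the mean is $(1-p-q)\int G_\sigma\,dF$. The first component of $F$ has density at most one, and the second has mass $\delta$. By (5.12) and (5.11), the contribution to the second moment is at most
$$C\ln(1/\sigma)+\delta\sup\varphi\le C\delta/p .$$

(b) *The function $\varphi$, with labeled error.* Given $X$, at most one label can put $Y$ in $[-1,1]$. That label has probability at most $q/S\le qp^2$. We have $\varphi\le C/p$ everywhere and $\varphi\le C$ outside $[-1,1]$. So the contributions to the mean and to the second moment are at most $Cq$.

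(c) *The function $\psi$, with Gamma error.* For $s\le\sigma$ let $E_s=\bigcup_j[3^j-s,3^j+s]$. A unit interval meets at most one of these intervals. So the first component of $F$ gives mass at most $2s$ to every translate of $E_s$. The form of $g$ gives $\sup_x\mathrm P\{x+\Gamma\in E_s\}\le C\sqrt s$. As $\sqrt s\le\delta$, it follows that $\mathrm P\{X+\Gamma\in E_s\}\le C\delta\sqrt s$. The contribution to $\mathrm E|\psi(Y)|$ is therefore at most
$$C\delta\big(\sqrt\tau/p+\sqrt\sigma/q\big)\le C\delta/B .$$

(d) *The $j$th term of $\psi$, with label $j$, summed over $j$.* By Lemma 5.4, the contribution to the mean is
$$\int\big[G_0(x)-\mathrm E\,G_\tau(x+hz)+G_\tau(x)-G_\sigma(x)\big]\,dF(x).$$
Only $|x|\le2\sigma$ contributes, and this set has mass at most $C\delta$. Also $|G_\tau(x+hz)-G_\tau(x)|\le hB/\tau=B^{-2}$. So the integral equals $\int(G_0-G_\sigma)\,dF$ up to an error of $C\delta/B^2$. The contribution to $\mathrm E|\psi(Y)|$ is at most $C\delta$.

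(e) *The $j$th term of $\psi$, with label $i\ne j$, summed over $i$ and $j$.* A nonzero value requires $|X+3^i-3^j|\le2\sigma$. The integers $3^i-3^j$ with $i\ne j$ are distinct, so given $X$ at most one pair contributes. The contribution to $\mathrm E|\psi(Y)|$ is at most $qp^2\cdot2/p\le2q$.

Altogether the bias is at most $C(q+\delta/B)\le C\delta/B$. Moreover, $\mathrm E\varphi^2(Y)\le C\delta/p$ and $\mathrm E\psi^2(Y)\le(2/p)\,\mathrm E|\psi(Y)|\le C\delta/p$. Therefore
$$R_n^2\le C\Big(\frac{\delta^2}{B^2}+\frac{\delta}{np}\Big)\le\frac{C\delta^2}{\kappa}.\tag{5.13}$$

*Step 4: monotone estimators.* For $\theta\in\Theta$ let $F_\theta$ be the law
$$(1-\delta)\,\mathrm{Unif}[1,2]+\delta\,\mathrm{Unif}[h\theta-h,h\theta].$$
With probability $\delta p=\kappa/n$, the variable $X$ comes from the second component and the error has a label $j\le S$. In that case $Y=3^j+h(\theta+z-U)$, which can be simulated from $(K,\theta+z)$.

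The rest of the law of $Y$ depends on $\theta$ only through a shift of $\Gamma$ or of $\tau U$ by $h\theta\le hB$. Hence, in the notation of Lemma 5.5,
$$\Big(1-\frac\kappa n\Big)\operatorname{TV}(Q_\theta,Q_0)\le\delta\Big(C\sqrt{hB}+\frac{qhB}{\tau}\Big)\le\frac{C\delta p}{B}=\frac{C\kappa}{nB}\le\frac1{16n}$$
for large $n$. Lemma 5.5 and (5.13) give $\Pi_n\ge c\sqrt\kappa\ge c\sqrt{\ln\ln n}$.

*Step 5: an error density.* Add to the error an independent variable that is uniform on $[0,\varepsilon]$. The hypotheses of Lemma 5.5 are preserved. The estimator of Step 2 now sees data from $F*\mathrm{Unif}[0,\varepsilon]\in\mathcal F$, whose distribution function is within $2\varepsilon^\gamma$ of $F$. So (5.13) and (A3) remain valid for small $\varepsilon$. ∎

### 5.6. Proof of Proposition 4.1

Almost surely the digits $b_i+z_i$ are not eventually all equal to $4$, so $Y$ determines them. For $t<0$ we know that $F(t)=0$. For $t\ge0$, let $(t_i)$ be the digits of the largest point of $\mathcal C$ not exceeding $t$.

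Let $d_i=1$ if $b_i$ is revealed and differs from $t_i$, and let $d_i=0$ otherwise. Given $X$, the $d_i$ are independent with means $\frac23\mathbf 1\{b_i\ne t_i\}$. Put
$$\xi=\tfrac32\sum_{i\ge1}d_i(1-t_i)\prod_{l<i}\big(1-\tfrac32d_l\big).$$
Each index with $d_l=1$ halves the absolute value of the later products. So the series converges absolutely and $|\xi|\le3$. Its conditional mean is $1$ if the digit sequences differ and $t_i=0$ at their first difference, and it is $0$ otherwise. That is, $\mathrm E(\xi\mid X)=\mathbf 1\{X>t\}$. Averaging $1-\xi$ over the sample gives $R_n(t)\le3/\sqrt n$.

For the lower bound, let $F$ be the point mass at $\theta\in\mathcal C$, where $\theta$ has independent fair digits. Almost surely, infinitely many digits are hidden in all $n$ observations, so the posterior has no atoms. Let $\tilde F$ be monotone and put $\tilde m=\min\{t:\tilde F(t)\ge1/2\}$. Then $\mathrm P_\theta\{\tilde m=\theta\}=0$ for some $\theta$. For this $\theta$,
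$$1=\mathrm P_\theta\{\tilde F(\theta)<1/2\}+\lim_{s\uparrow\theta}\mathrm P_\theta\{\tilde F(s)\ge1/2\}\le8\sup_t\operatorname{Risk}_t[\tilde F]^2 .$$
Since $8^{-1/2}>1/3$, the proof is complete. ∎
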